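\documentclass{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\muemp}{\mu_{\mathrm{emp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{result}{Result}[section]
\newtheorem{corollary}[result]{Corollary}
\newtheorem{remark}[result]{Remark}
\newtheorem{lemma}[result]{Lemma}

\begin{document}
\title{An Elementary Analysis of a Flow-based Generative Model Learnt from Finitely Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cui, Krzakala, Vanden-Eijnden and Zdeborov\'a obtained closed-form formulae for a two-layer denoising autoencoder trained on $n$ samples of a high-dimensional binary Gaussian mixture, and for the generative flow that it drives. Their derivation rests on a heuristic partition function computation. We give a short and rigorous proof. First, completing a square writes the risk as its claimed minimum plus four non-negative terms and a vanishing error, which identifies every global minimizer. We then integrate the learnt flow explicitly. The generated cluster mean has squared error $2\sigma^2/n+O(n^{-2})$ per coordinate, twice the Bayes-optimal value to leading order. The activation is assumed to be bounded by one, and we show that the formulae fail otherwise.
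\end{abstract}

\maketitle

A flow-based generative model turns Gaussian noise into samples of a target density by following a velocity field, which is learnt from data through a denoising problem \cite{albergo,lipman,liu}. Training errors propagate along the flow, and there are few models in which their effect on the generated density can be computed exactly. One such model was solved in \cite{cui}: a Denoising Auto-Encoder (DAE) with one hidden unit, trained on $n$ samples of a binary Gaussian mixture in dimension $d\to\infty$.

The solution of \cite{cui} is explicitly heuristic. It introduces a Gibbs measure on the weights, reduces the partition function to a saddle-point problem in $4n+5$ variables, and solves this problem at zero temperature under a sample-symmetric ansatz. It assumes that the hidden unit saturates and, during sampling, that it never changes sign. The $1/n$ rate then comes from a comparison with the exact flow, and its optimality from a second partition function. We are not aware of an earlier rigorous proof, or of a shorter derivation.

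This note replaces these steps by the law of large numbers, the completion of a square, and variation of constants. Symmetry, saturation and constancy of the sign are all proved.

\paragraph*{Main contributions--} For fixed $n$ and $d\to\infty$,
\begin{itemize}
\item We prove the central result of \cite{cui}, the characterization of the trained DAE, from a single identity for the risk. With positive regularization the convergence is uniform in time.
\item We prove the description of the generative flow, and solve its limiting equations in closed form.
\item We deduce the $\Theta_n(1/n)$ error of the generated mean, with its constant, and the Bayes-optimality of this rate.
\item We make explicit two hypotheses that \cite{cui} leaves unstated, $|\varphi|\le1$ for the activation and $\beta\ge0$ for the schedule, and show that neither can be dropped.
\end{itemize}
For the flow we add a mild condition on the schedule, met by all monotone schedules, and we require positive regularization unless the activation is the sign. All proofs are given in full in the appendices.

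\subsection*{Related works}

\paragraph{Solvable generative models} The model, the limiting formulae and the observation that only the limits of the activation should matter are due to \cite{cui}, which builds on \cite{cuidae}. Aranguri and Insulla \cite{aranguri} treat unbalanced mixtures with untied weights, again with a heuristic derivation of the trained parameters. Training by online stochastic gradient descent is studied in \cite{cpl}. Shah, Chen and Klivans \cite{shah} rigorously recover the cluster means by gradient descent on a network with a fixed skip connection, but do not give sharp asymptotics of the minimizers.

\paragraph{Autoencoders and low-rank approximation} We treat the hidden activations as free variables and optimize the output weights by least squares. This idea goes back to Bourlard and Kamp \cite{bourlard}; see \cite{baldi} for linear autoencoders and \cite{ham} for linear DAEs with skip connections. Our part is to show that the relaxation is tight and stable for the tied non-linear network of \cite{cui}.

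\paragraph{Mode selection} A trajectory of the exact dynamics commits to a cluster very early in high dimension \cite{biroli,schedules}. We need the same property for the learnt field, which need not be continuous in time. The variation-of-constants formula that we start from appears in Appendix F of \cite{cui}, where constancy of the sign is assumed.

\section{Setting}

\paragraph{Data model} The base density is $\rho_0=\mathcal N(0,\mathbb I_d)$ and the target is $\rho_1=\frac12\mathcal N(\mu,\sigma^2\mathbb I_d)+\frac12\mathcal N(-\mu,\sigma^2\mathbb I_d)$, with $\|\mu\|^2=d$ and $\sigma>0$. The training set $\mathcal D$ consists of independent samples $x_0^i\sim\rho_0$ and $x_1^i=s^i\mu+z^i\sim\rho_1$, for $1\le i\le n$. Here $s^i=\pm1$ is an unobserved label and $z^i\sim\mathcal N(0,\sigma^2\mathbb I_d)$. The interpolated samples are $x_t^i=\alpha(t)x_0^i+\beta(t)x_1^i$. The schedule $\alpha,\beta\in\mathcal C^2([0,1])$ satisfies $\alpha(0)=\beta(1)=1$, $\alpha(1)=\beta(0)=0$, $\alpha^2+\beta^2>0$ and $\beta\ge0$. We often omit the argument $t$.

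\paragraph{Network architecture} Let $\varphi:\mathbb R\to[-1,1]$ be any Borel function with $\varphi(x)\to\pm1$ as $x\to\pm\infty$. This includes every monotone activation with these limits, such as sign, tanh and erf. The DAE and its risk at time $t$ are
\begin{align}
\label{eq:risk}
f_{w,c}(x)=c\,x+w\,\varphi(w^\top x),&&
\hat{\mathcal R}_t(w,c)=\sum_{i=1}^n\|f_{w,c}(x_t^i)-x_1^i\|^2+\lambda\|w\|^2 .
\end{align}
This normalization of $\lambda$ is the one used in the formulae and in Appendix A of \cite{cui}. For the penalty $\frac\lambda2\|w\|^2$ printed in its Eq.~(10), replace $\lambda$ by $\lambda/2$ throughout.

The infimum of \eqref{eq:risk} need not be attained when $\varphi$ is discontinuous. We therefore let $(\hat w_t,\hat c_t)$ be any measurable function of $(t,\mathcal D)$ such that
\begin{align}
\label{eq:learnt}
\hat{\mathcal R}_t(\hat w_t,\hat c_t)\le\inf\hat{\mathcal R}_t+\tau_d\,d\,\alpha(t)^2,&&
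\hat w_t\in V\equiv\mathrm{span}(x_0^i,x_1^i)_{i\le n},
\end{align}
for some tolerance $\tau_d\to0$. Projecting $w$ on $V$ never increases the risk, and strictly decreases it if $\lambda>0$ and $w\notin V$. Exact minimizers thus satisfy \eqref{eq:learnt} when $\lambda>0$. The condition $\hat w_t\in V$ is only used for the flow.

\paragraph{Learnt flow} Samples are generated from $X_0\sim\rho_0$, independent of $\mathcal D$, by
\begin{align}
\label{eq:ode}
\frac{d}{dt}X_t=\Big(\dot\beta-\frac{\dot\alpha}{\alpha}\beta\Big)f_{\hat w_t,\hat c_t}(X_t)+\frac{\dot\alpha}{\alpha}X_t .
\end{align}
We consider any absolutely continuous solution that depends measurably on $(\mathcal D,X_0)$. For discontinuous $\varphi$, the proof applies equally to Filippov solutions.

\paragraph{Asymptotic limit} We let $d\to\infty$ with everything else fixed. For vectors we write $\ip uv=u^\top v/d$ and $|u|=\|u\|/\sqrt d$. The symbol $o(1)$ stands for a scalar or vector whose size $|\cdot|$ tends to zero in probability, uniformly over the times under consideration. Constants $C$ do not depend on $d$ or $t$.

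\section{Learning}

The trained network is described by two vectors and three scalars:
\begin{align}
\muemp=\frac1n\sum_{i}s^ix_1^i,\quad \xi=\sum_i s^ix_0^i,\quad
\kappa=\frac{n}{n+\lambda},\quad \hat\sigma^2=\sigma^2+\frac{\lambda}{n+\lambda-1},\quad
S_t=\sqrt{\alpha^2+\hat\sigma^2\beta^2}.
\end{align}

\begin{result}
\label{res:w}
(\textbf{Trained parameters}) Let $n\ge1$ and $\lambda>0$. There are signs $\epsilon_t=\pm1$ such that, uniformly in $t\in[0,1]$,
\begin{align}
\label{eq:main}
\hat c_t=c_t+o(1),&&\epsilon_t\hat w_t=m_t\,\muemp+q_t^\xi\,\xi+o(1),
\end{align}
where
\begin{align}
\label{eq:formulae}
c_t=\frac{\hat\sigma^2\beta}{S_t^2},&&m_t=\frac{\kappa\,\alpha^2}{S_t^2},&&q_t^\xi=-\frac{\alpha\,c_t}{n+\lambda}.
\end{align}
In particular, $\hat w_t$ lies in $\mathrm{span}(\muemp,\xi)$ up to $o(1)$, and the overlaps $\epsilon_t\hat w_t^\top\muemp/(d(1+\sigma^2/n))$ and $\epsilon_t\hat w_t^\top\xi/(nd)$ converge to $m_t$ and $q_t^\xi$. For $\lambda=0$ and $n\ge2$, the same holds at every fixed $t$ with $\alpha(t)\beta(t)\ne0$.
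\end{result}

Since $(n+\lambda-1)\hat\sigma^2=\lambda(1+\sigma^2)+(n-1)\sigma^2$, the formulae \eqref{eq:formulae} are exactly those of Result II.1 of \cite{cui}. The sign $\epsilon_t$ is unavoidable, because $w$ and $-w$ define the same network when $\varphi$ is odd.

The proof is in Appendix \ref{app:w}. If the $n$ outputs of the hidden unit are regarded as free numbers in $[-1,1]$, the risk is a ridge regression in $w$. Its value is smallest when all outputs saturate and agree with the labels, up to a global sign. The corresponding weights, after an arbitrarily small shift, do produce these outputs, so nothing is lost by freeing them. Appendix \ref{app:sharp} shows that the result fails if $|\varphi|$ exceeds $1$, if $\beta<0$, or at $t=1$ without regularization.

\section{Generative process}

For the flow we assume that
\begin{align}
\label{eq:H}
\alpha>0\ \text{ on }[0,1),&&\int_0^t|\dot\beta(s)|\,ds\le C\beta(t)\ \text{ on }[0,1].
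\end{align}
The first condition is needed to define \eqref{eq:ode}. The second holds if $\beta$ is non-decreasing. It also holds if $\beta$ is positive on $(0,1]$ and non-decreasing near $0$, for instance when $\dot\beta(0)>0$. It takes the place of the constant-sign assumption of \cite{cui}, and we do not claim that it is necessary. For sign, tanh and erf, Appendix \ref{app:further} covers every schedule that is positive on $(0,1)$.

\begin{result}
\label{res:flow}
(\textbf{Explicit form of the flow}) Let $\lambda>0$ and assume \eqref{eq:H}. Let $\zeta=\sign(\muemp^\top X_0)$, which is a uniform sign independent of $\mathcal D$. Then, uniformly in $t\in[0,1]$,
\begin{align}
\label{eq:flow}
X_t=S_tX_0+\zeta Z_t+o(1),&&Z_t=\kappa\beta\,\muemp+\frac{\alpha-S_t}{n+\lambda}\,\xi .
\end{align}
In particular, with $M_t=\kappa\beta$ and $Q^\xi_t=(\alpha-S_t)/(n+\lambda)$,
\begin{align}
\frac{X_t^\top\muemp}{d(1+\sigma^2/n)}\to\zeta M_t,&&
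\frac{X_t^\top\xi}{nd}\to\zeta Q_t^\xi,&&
\frac{\|X_t\|^2}{d}\to M_t^2\Big(1+\frac{\sigma^2}n\Big)+n(Q_t^\xi)^2+S_t^2,
\end{align}
and the component of $X_t$ orthogonal to $\mathrm{span}(\muemp,\xi)$ is $X_t^\perp=S_tX_0^\perp+o(1)$.
\end{result}

The proof is in Appendix \ref{app:flow}. It also shows that, with $\gamma_t=\dot\beta c_t+\dot\alpha(1-\beta c_t)/\alpha$,
\begin{align}
\label{eq:odes}
\dot S_t=\gamma_tS_t,&&
\dot M_t=\gamma_tM_t+\Big(\dot\beta-\frac{\dot\alpha}\alpha\beta\Big)m_t,&&
\dot Q^\xi_t=\gamma_tQ^\xi_t+\Big(\dot\beta-\frac{\dot\alpha}\alpha\beta\Big)q^\xi_t .
\end{align}
These are the equations of Result III.1 of \cite{cui}. Their solution at $t=1$ gives the error of the generated mean.

\begin{corollary}
\label{cor:mse}
(\textbf{Error of the generated mean}) Under the same assumptions, the generated cluster means are $\hat\mu_\pm\equiv\mathbb E[X_1\,|\,\mathcal D,\zeta=\pm1]=\pm\kappa(\muemp-\hat\sigma\xi/n)+o(1)$. In probability as $d\to\infty$,
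\begin{align}
\frac1d\|\hat\mu_+-\mu\|^2&\to\frac{\lambda^2+n(\sigma^2+\hat\sigma^2)}{(n+\lambda)^2}=\frac{2\sigma^2}{n}+O(n^{-2}),\\
\frac{\hat\mu_+^\top\mu}{\|\hat\mu_+\|\,\|\mu\|}&\to\Big(1+\frac{\sigma^2+\hat\sigma^2}{n}\Big)^{-1/2}=1-\frac{\sigma^2}{n}+O(n^{-2}).
\end{align}
\end{corollary}

This is Corollary III.3 of \cite{cui} in closed form. There $Q^\eta_1$ equals $M_1/n$, and the quantity $Q_1$ in the cosine must be read as the squared norm $|\hat\mu_+|^2$ of the mean, without the variance $S_1^2$.

\section{Bayes-optimal baseline}

Suppose now that $\mu\sim\mathcal N(0,\mathbb I_d)$, and that $\sigma$ and the form of $\rho_1$ are known. The data cannot distinguish $\mu$ from $-\mu$. We fix the sign by conditioning on $s^1=+1$, so that $\mu$ is the center of the cluster of the first sample.

\begin{remark}
\label{rem:bayes}
(\textbf{Optimal error}) The posterior mean $\hat\mu^\star=\mathbb E[\mu\,|\,\mathcal D]$ satisfies
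\begin{align}
\hat\mu^\star=\frac{n}{n+\sigma^2}\,\muemp+o(1),&&\frac1d\|\hat\mu^\star-\mu\|^2=\frac{\sigma^2}{n+\sigma^2}+o(1).
\end{align}
\end{remark}

This is Remark IV.1 of \cite{cui}, and it is proved in Appendix \ref{app:bayes}. The generative model therefore attains the optimal rate $1/n$, with twice the optimal constant. Half of its error is that of the empirical mean. The other half comes from the term $\hat\sigma\xi/n$, which records the noise vectors used in training.

\section*{Conclusion}

With finitely many samples in high dimension, the data enter the risk only through a Gram matrix that converges. One completed square then determines the trained DAE, and a linear equation determines the flow. We have not treated the flow of an unregularized network with a general activation, or all schedules that violate \eqref{eq:H}.

\appendix

\section{Proof of Result \ref{res:w}}
\label{app:w}

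Put $y_i=s^ix_1^i$, $g_i=s^ix_0^i$ and $u_i=s^ix_t^i=\alpha g_i+\beta y_i$. A bar denotes an average over $i$, so that $\bar y=\muemp$ and $\bar g=\xi/n$. The only probabilistic input is the law of large numbers:
\begin{align}
\label{eq:gram}
\ip{y_i}{y_j}\to1+\sigma^2\delta_{ij},&&\ip{g_i}{g_j}\to\delta_{ij},&&\ip{y_i}{g_j}\to0 .
\end{align}
For $\alpha\ne0$, define new variables $a,v$ by $\alpha a+\beta c=1$ and $w=\alpha v$. Multiplying the $i$-th residual by $s^i$ gives
\begin{align}
\label{eq:L}
L\equiv\frac{\hat{\mathcal R}_t}{d\alpha^2}=\sum_i|p_iv-r_i|^2+\lambda|v|^2,&&
r_i=ay_i-cg_i,&&p_i=s^i\varphi\big(s^id\,\alpha\ip v{u_i}\big)\in[-1,1].
\end{align}
The trained values are denoted $(\hat a_t,\hat c_t,\hat v_t)$, and minimize $L$ up to $\tau_d$. Their claimed limits are
\begin{align}
a_t=\frac{\alpha}{S_t^2},&&c_t=\frac{\hat\sigma^2\beta}{S_t^2},&&v_t=\kappa(a_t\bar y-c_t\bar g).
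\end{align}
Note that $\alpha v_t=m_t\muemp+q_t^\xi\xi$, and that $S_t$ is bounded away from $0$.

\begin{lemma}
\label{lem}
Let $\lambda>0$. (i) With probability tending to one, $|\hat a_t|+|\hat c_t|+|\hat v_t|\le C$ whenever $\alpha(t)\ne0$. (ii) There are signs $\epsilon_t$ such that, for each $\eta>0$, $(\hat a_t,\hat c_t,\epsilon_t\hat v_t)=(a_t,c_t,v_t)+o(1)$ uniformly on $\{|\alpha(t)|\ge\eta\}$.
\end{lemma}

\subsection{Completing the square}

Let $P=\sum_ip_i^2$ and $\theta=\sigma^2a^2+c^2$. By \eqref{eq:gram}, $\ip{r_i}{r_j}=a^2+\theta\delta_{ij}+o(1)(a^2+c^2)$. Completing the square in $v$ in \eqref{eq:L} thus gives
\begin{align}
\label{eq:square}
L=(P+\lambda)\Big|v-\frac{\sum_ip_ir_i}{P+\lambda}\Big|^2+n(a^2+\theta)-\frac{n^2\bar p^2a^2+P\theta}{P+\lambda}+E,
\end{align}
where $|E|\le o(1)(a^2+c^2)$ uniformly in all variables. When all $p_i$ equal $1$, the two middle terms add up to $n(1-\kappa)a^2+(n-\kappa)\theta=(n-\kappa)(\hat\sigma^2a^2+c^2)$. On the line $\alpha a+\beta c=1$, Pythagoras' theorem gives
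\[
\hat\sigma^2a^2+c^2=\hat\sigma^2/S_t^2+\hat\sigma^2(a-a_t)^2+(c-c_t)^2 .
\]
With $L_t^\star=(n-\kappa)\hat\sigma^2/S_t^2$, we can therefore rewrite \eqref{eq:square} as
\begin{align}
\label{eq:key}
L=L_t^\star&+\underbrace{(n-\kappa)\big[\hat\sigma^2(a-a_t)^2+(c-c_t)^2\big]}_{T_1}
+\underbrace{\theta\Big(\kappa-\frac{P}{P+\lambda}\Big)}_{T_2}\notag\\
&+\underbrace{na^2\Big(\kappa-\frac{n\bar p^2}{P+\lambda}\Big)}_{T_3}
+\underbrace{(P+\lambda)\Big|v-\frac{\sum_ip_ir_i}{P+\lambda}\Big|^2}_{T_4}+E .
\end{align}
All four terms $T_k$ are non-negative, because $n\bar p^2\le P\le n$ and $\kappa<n$.

The value of $L$ at $(a_t,c_t,0)$ is bounded. On the other hand, $L\ge(n-\kappa)(\hat\sigma^2a^2+c^2)+E$ and $L\ge\lambda|v|^2$. This proves (i).

\subsection{The lower bound is attained}

Let $|\alpha|\ge\eta$. By \eqref{eq:gram},
\begin{align}
\label{eq:margin}
\alpha\ip{v_t}{u_i}=\frac{\kappa\alpha^2\beta}{nS_t^2}(n+\sigma^2-\hat\sigma^2)+o(1)=\nu_t+o(1),&&
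\nu_t\equiv\frac{n-1}{n+\lambda-1}\,\frac{\alpha^2\beta}{S_t^2}\ge0,
\end{align}
and $\ip{\bar u}{u_i}\ge\alpha^2/n+o(1)$. Fix $\delta>0$ and take $(a,c,v)=(a_t,c_t,v_t+\delta\alpha\bar u)$. Then $\alpha\ip v{u_i}\ge\delta\eta^4/n+o(1)$, so that $p_i=1+o(1)$ for all $i$. In \eqref{eq:key} we get $T_1=0$, $T_2+T_3=o(1)$ and $T_4\le C\delta^2+o(1)$. As $\delta$ is arbitrary, $\inf L\le L_t^\star+o(1)$.

\subsection{Identification of the minimizers}

At the trained parameters $E=o(1)$ by (i), so each $T_k$ is $o(1)$. We read them in order.
\begin{itemize}
\item $T_1$ gives $(\hat a_t,\hat c_t)=(a_t,c_t)+o(1)$. Hence $a^2$ and $\theta$ are bounded away from $0$.
\item $T_2$ gives $P=n+o(1)$, since $\lambda>0$.
\item $T_3$ gives $\bar p^2=1+o(1)$. As $|p_i|\le1$, this forces $p_i=\epsilon_t+o(1)$ for all $i$, where $\epsilon_t$ is the sign of $\bar p$.
\item $T_4$ gives $\epsilon_t\hat v_t=\kappa\bar r+o(1)=v_t+o(1)$.
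\end{itemize}
This proves (ii), and hence \eqref{eq:main} on $\{|\alpha|\ge\eta\}$. For $0<|\alpha|<\eta$, part (i) bounds $|\hat w_t|$, $|\alpha v_t|$ and $\beta|\hat c_t-c_t|=|\alpha(\hat a_t-a_t)|$ by $C\eta$, and $\beta$ is bounded below when $\eta$ is small. For $\alpha=0$, the risk vanishes exactly at $(w,c)=(0,1/\beta)$, in agreement with \eqref{eq:formulae}. Letting $\eta\to0$ proves \eqref{eq:main} on $[0,1]$. The overlaps follow from \eqref{eq:gram}.

\paragraph*{The case $\lambda=0$.} Let $n\ge2$ and $\alpha\beta\ne0$, so that $\kappa=1$ and $\nu_t>0$. With the convention $0/0=0$, the identity \eqref{eq:key} and the bound on $(a,c)$ still hold, and only the step $P\to n$ needs a new argument. Now $T_2\to0$ gives $P>0$, and $T_3\to0$ gives $\sum_i(p_i/\bar p-1)^2=P/\bar p^2-n\to0$. Then $T_4\to0$ and $\bar p^2\le P$ give $\bar p\,\hat v_t=v_t+o(1)$. Since $|\bar p|\le1$, \eqref{eq:margin} implies $|\alpha\ip{\hat v_t}{u_i}|\ge\nu_t+o(1)$. Hence $|p_i|\to1$, that is, $P\to n$. \qed

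\section{Proof of Result \ref{res:flow}}
\label{app:flow}

\subsection{Variation of constants}

Replacing $\hat v_t$ by $\epsilon_t\hat v_t$ and $\varphi$ by $\epsilon_t\varphi(\epsilon_t\,\cdot)$ at time $t$ leaves the network unchanged, so we may take $\epsilon_t=1$. Let $h_t=\alpha\hat v_t^\top X_t$ be the input of the hidden unit and $\phi_t\in[-1,1]$ its output. If $|h_t|\ge d^{1/4}$, then
\[
|\phi_t-\sign(h_t)|\le\omega_d\equiv\sup_{|x|\ge d^{1/4}}|\varphi(x)-\sign(x)|\to0 .
\]
With $W_t=\alpha\dot\beta-\dot\alpha\beta$ and $\hat\gamma_t=\dot\alpha\hat a_t+\dot\beta\hat c_t$, the flow \eqref{eq:ode} reads $\dot X_t=\hat\gamma_tX_t+W_t\phi_t\hat v_t$. Therefore
\begin{align}
\label{eq:voc}
X_t=\hat S_tX_0+I_t[\phi],&&\hat S_t=e^{\int_0^t\hat\gamma_sds},&&I_t[\psi]=\hat S_t\int_0^t\frac{W_s}{\hat S_s}\,\psi_s\hat v_s\,ds .
\end{align}
By Lemma \ref{lem}, $\hat\gamma_t$ is bounded, and it converges to $\gamma_t=\dot\alpha a_t+\dot\beta c_t=\dot S_t/S_t$ uniformly on $[0,T]$ for each $T<1$. Hence $\hat S_t=S_t+o(1)$ on $[0,1]$. Direct differentiation gives $\frac d{dt}(\beta/S_t)=a_tW_t/S_t$ and $\frac d{dt}(\alpha/S_t)=-c_tW_t/S_t$, whence
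\begin{align}
\label{eq:Z}
S_t\int_0^t\frac{W_s}{S_s}\,v_s\,ds=\kappa\big[\beta\bar y-(S_t-\alpha)\bar g\big]=Z_t .
\end{align}
These derivatives also give \eqref{eq:odes}.

Fix $T<1$, and call $\psi$ \emph{saturated} on $[0,t]$ if $|\psi_s-\zeta|\le\omega_d$ there. Comparing \eqref{eq:voc} with \eqref{eq:Z}, we find, uniformly over $t\le T$ and saturated $\psi$,
\begin{align}
\label{eq:I}
|I_t[\psi]-\zeta Z_t|\le o(1)\int_0^t|W_s|\,ds\le o(1)\,\beta(t).
\end{align}
The last step uses \eqref{eq:H} and $\beta(s)\le\int_0^t|\dot\beta|$ for $s\le t$. It remains to show that $\phi$ is saturated.

\subsection{The hidden unit keeps its sign}

Let $t\le T$. The vectors $v_t$ and $Z_t$ are both non-negative combinations of $\bar y$ and $-\bar g$, and $0\le S_t-\alpha\le\hat\sigma\beta$. Thus \eqref{eq:gram} and Lemma \ref{lem} give $\ip{\hat v_t}{Z_t}\ge(\kappa^2a_t-o(1))\beta$.

Next, $\hat v_t-v_t$ is $o(1)$ and lies in $V$. The projection of $X_0$ on $V$ is a standard Gaussian vector in at most $2n$ dimensions, so its size $|\cdot|$ is $O(d^{-1/2})$ in probability. Since $c_t\le C\beta$,
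\[
\zeta\ip{\hat v_t}{X_0}=\kappa a_t|\ip{\bar y}{X_0}|+o(1)\beta+o(d^{-1/2}).
\]
Adding these estimates and using \eqref{eq:I}, we obtain for every saturated $\psi$
\begin{align}
\label{eq:lower}
\zeta\big\langle\hat v_t,\hat S_tX_0+I_t[\psi]\big\rangle\ge\kappa a_t\hat S_t|\ip{\bar y}{X_0}|+(\kappa^2a_t-o(1))\beta-o(d^{-1/2}).
\end{align}
On $[0,T]$, the quantities $\alpha$, $a_t$ and $\hat S_t$ are bounded away from $0$. Moreover $\sqrt d\,\ip{\bar y}{X_0}/|\bar y|$ is a standard Gaussian. Multiplying \eqref{eq:lower} by $\alpha d$ shows that, with probability tending to one,
\begin{align}
\label{eq:event}
\zeta\alpha\,\hat v_t^\top\big(\hat S_tX_0+I_t[\psi]\big)\ge2d^{1/4}\quad\text{for all $t\le T$ and all $\psi$ saturated on $[0,t]$.}
\end{align}
On this event we show that $\zeta h_t\ge d^{1/4}$ on $[0,T]$, by induction over time intervals of length $1/d$. Suppose the bound holds on $[0,t-1/d]$, which is vacuous for $t<1/d$. Let $\psi$ equal $\phi$ on that interval and $\zeta$ on the rest of $[0,t]$. Then $\psi$ is saturated, and $|I_t[\phi]-I_t[\psi]|\le C/d$ by Lemma \ref{lem}(i). So \eqref{eq:event} gives $\zeta h_t\ge2d^{1/4}-C\ge d^{1/4}$ for large $d$, which completes the induction.

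Thus $\phi$ is saturated, and \eqref{eq:voc} and \eqref{eq:I} prove \eqref{eq:flow} on $[0,T]$. The integrands in \eqref{eq:voc} and \eqref{eq:Z} are bounded, so the error on $[T,1]$ is at most $C(1-T)+o(1)$. Letting $T\to1$ proves \eqref{eq:flow}. The summary statistics follow from \eqref{eq:gram}, together with $|X_0|\to1$, $\ip{X_0}{\bar y}\to0$ and $\ip{X_0}{\bar g}\to0$. \qed

\subsection{Proof of Corollary \ref{cor:mse}}

On the event of Lemma \ref{lem}(i), which depends only on $\mathcal D$, the vector $X_1-\hat S_1X_0=I_1[\phi]$ is bounded and equals $\zeta Z_1+o(1)$. Also $|\mathbb E[X_0\,|\,\mathcal D,\zeta]|=\sqrt{2/(\pi d)}$. Bounded convergence gives $\hat\mu_\pm=\pm Z_1+o(1)$, with $Z_1=\kappa(\bar y-\hat\sigma\bar g)$. Finally, $\ip{Z_1}{\mu}\to\kappa$ and $|Z_1|^2\to\kappa^2(1+(\sigma^2+\hat\sigma^2)/n)$, which yield both formulae. \qed

\section{Proof of Remark \ref{rem:bayes}}
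\label{app:bayes}

Let $m^\star=n/(n+\sigma^2)$. Given the labels, the $y_i$ are Gaussian observations of $\mu$. Hence $\mu-m^\star\bar y\sim\mathcal N\big(0,\frac{\sigma^2}{n+\sigma^2}\mathbb I_d\big)$ is independent of the data and the labels, and $\hat\mu^\star=m^\star\mathbb E[\bar y\,|\,\mathcal D]$.

Since $s^1=1$, \eqref{eq:gram} shows that $\sign\ip{x_1^1}{x_1^i}=s^i$ for all $i$ with probability tending to one. The estimator $\tilde y=\frac1n\sum_i\sign\ip{x_1^1}{x_1^i}\,x_1^i$ then equals $\bar y$. The fourth moments of $|\tilde y|$ and $|\bar y|$ are bounded, so $\mathbb E|\tilde y-\bar y|^2\to0$. The conditional expectation $\mathbb E[\bar y\,|\,\mathcal D]$ approximates $\bar y$ in mean square at least as well as $\tilde y$ does. Hence $\hat\mu^\star=m^\star\bar y+o(1)$, and both claims follow. \qed

\section{Necessity of the hypotheses}
\label{app:sharp}

\paragraph{Activations exceeding one} Let $n\ge2$ and $\lambda>0$. Suppose that $\varphi$ has limits $\pm1$, but that $k=\varphi(x_*)$ satisfies $|k|>1$ for some $x_*$. Take $t$ with $\beta>0$ and $\beta/|\alpha|$ small. If \eqref{eq:main} held, the hidden unit would saturate because $\nu_t>0$, and the minimal risk divided by $d$ would tend to
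\[
\alpha^2L_t^\star=n(1+\sigma^2)-\kappa(n+\sigma^2)+O(\beta/|\alpha|).
\]
With probability $2^{-n}$, all labels equal $+1$. On this event take $c=0$ and $w=\frac{nk}{nk^2+\lambda}\bar y+w'$, where $w'\in\mathrm{span}(g_i)$ is chosen so that $w^\top u_i=x_*$ for all $i$. Since $\ip{g_j}{u_i}\to\alpha\delta_{ij}$, such a $w'$ exists and $|w'|=O(\beta/|\alpha|)+o(1)$. The risk divided by $d$ is then
\[
n(1+\sigma^2)-\frac{nk^2}{nk^2+\lambda}(n+\sigma^2)+O(\beta/|\alpha|)+o(1).
\]
This is strictly smaller, because $nk^2/(nk^2+\lambda)>\kappa$. So \eqref{eq:main} fails.

\paragraph{Negative $\beta$} If $n\ge2$, $\alpha\ne0$ and $\beta<0$, then $\nu_t<0$. At $(a_t,c_t,\pm v_t)+o(1)$ we then have $p_i\to\mp1$, and $L$ exceeds its value at $v=0$ by at least $(n+\lambda)|v_t|^2+o(1)$. So \eqref{eq:main} fails.

\paragraph{No regularization} Let $\lambda=0$, $t=1$ and $\varphi(0)=0$. Then $c=1$ and any $w$ orthogonal to all the $x_1^i$ give zero risk, so the weights are not determined. For $\lambda=0$ and $n=1$, the formulae themselves are undefined.

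\section{Further settings}
\label{app:further}

\subsection{Arbitrary positive schedules}

Suppose that $\varphi(x)-\sign(x)=O(x^{-2})$ at infinity and that $\tau_d=O(1/d)$. We show that \eqref{eq:H} may then be replaced by $\alpha,\beta>0$ on $(0,1)$. All bounds below hold in probability, uniformly on $[0,T]$.

By Chebyshev's inequality, the errors in \eqref{eq:gram} are $O(d^{-1/2})$. The remainder $E(a,c,p)$ in \eqref{eq:key} is therefore Lipschitz on bounded sets with constant $O(d^{-1/2})$. It is also even in $p$. In the trial point of Appendix \ref{app:w}, some $\delta=O(d^{-1/2})$ ensures $d\alpha\ip v{u_i}\ge\sqrt d$. Then $p_i=1+O(1/d)$, and $\inf L\le L_t^\star+E(a_t,c_t,\mathbf 1)+O(1/d)$, where $\mathbf 1=(1,\dots,1)$.

Let $\Delta$ be the distance from the trained $(\hat a_t,\hat c_t,\epsilon_tp)$ to $(a_t,c_t,\mathbf 1)$. Since $P\ge n\bar p^2$, we have $CT_3\ge1-|\bar p|=\frac1n\sum_i|\epsilon_tp_i-1|$. Hence
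\[
\Delta^2/C+T_4\le T_1+T_3+T_4\le O(d^{-1/2})\Delta+O(1/d).
\]
So the errors in Lemma \ref{lem}(ii) are $O(d^{-1/2})$, and so is $\omega_d$. The bound \eqref{eq:I} becomes $O(d^{-1/2})\,t$, and this amount is subtracted in \eqref{eq:lower}. For $t\le t_0$ it is at most half of the first term of \eqref{eq:lower}, with probability arbitrarily close to one if $t_0$ is small. For $t\ge t_0$ it is negligible compared with the second term. Thus \eqref{eq:event} holds, and the rest of the proof is unchanged.

\subsection{Discretized flow}

Let $\lambda>0$, and consider the Euler scheme for \eqref{eq:ode} on a fixed grid $0=t_0<\dots<t_N=1$ with steps $\delta_k$. Assume that $\alpha(t_k)>0$, $W_{t_k}>0$ and $1+\delta_k\gamma_{t_k}\ge0$ for $k<N$. This holds on every grid for $\alpha=1-t$ and $\beta=t$, since then $W_t=1$ and $1+\delta_k\gamma_{t_k}=\alpha(t_{k+1})a_{t_k}+\beta(t_{k+1})c_{t_k}$. Under this assumption we recover the recursions of Remark III.2 of \cite{cui}:
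\[
X_{t_k}=\prod_{\ell<k}(1+\delta_\ell\gamma_{t_\ell})\,X_0+\zeta Z^{(k)}+o(1),\qquad
Z^{(k+1)}=(1+\delta_k\gamma_{t_k})Z^{(k)}+\delta_kW_{t_k}v_{t_k},\qquad Z^{(0)}=0 .
\]
Indeed, the first output is $\zeta+o(1)$ by \eqref{eq:event} at $t=0$, which does not use \eqref{eq:H}. For $k\ge1$, $Z^{(k)}$ has a positive coefficient on $\bar y$ and a non-negative one on $-\bar g$. So $\ip{v_{t_k}}{Z^{(k)}}$ has a positive limit, the output at step $k$ is again $\zeta+o(1)$, and the formula follows by induction.

\subsection{Unregularized sign networks and unbalanced clusters}

If $|\varphi|\equiv1$, then $P=n$, and the bound on $\hat v_t$ follows from $T_4\le C$. Lemma \ref{lem}, Result \ref{res:flow} and Corollary \ref{cor:mse} then also hold for $\lambda=0$ and $n\ge2$. Finally, Appendices \ref{app:w} and \ref{app:flow} never use the law of the labels, so they apply to unbalanced mixtures, as anticipated in \cite{cui}.

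\end{document}
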